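# Sharp Sample-Size Growth Rates for Solution Quality in Sequential Sampling for Stochastic Programming

Claude

*Autonomous unpublished manuscript*

The sequential sampling procedure of Bayraksan and Morton stops when the estimated optimality gap of a candidate solution is small relative to the sample standard deviation. Its confidence interval is asymptotically valid, but outlying observations can make it stop at a poor solution with a very wide interval. We determine how fast the sample size must grow for the final gap to be small relative to the *true* standard deviation, asymptotically and uniformly over candidate sequences. We assume i.i.d. observations, continuous costs on a compact set, and the procedure's one- or two-replication estimators. Under periodic resampling, growth of order $\ln^2k$ in the iteration $k$ is necessary and sufficient for the class of problems whose cost range has a moment generating function. With $r>2$ moments the rate is $k^{2/(r-2)}$, and with two moments exponential growth is necessary. For this guarantee, therefore, the first rate of Bayraksan and Morton cannot be improved, and their finite-moment rates can be too slow. We also give an exact criterion for every deterministic sampling plan that never reuses a discarded observation. When samples are drawn at random from a regularly growing pool $R_k$ times their size, with $R_k\to\infty$ and $R_k=o(k)$, the rate $\ln^2k$ becomes $\ln k\,\ln R_k$.

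*Subject classifications:* programming: stochastic; simulation: efficiency; statistics: sampling.

## 1. Introduction

A sampling-based method for a stochastic program must decide when its current solution is good enough. Bayraksan and Morton (2011) give a rule that can be attached to any such method. At iteration $k$, a sample yields an estimate $G_k$ of the candidate's optimality gap and a sample standard deviation $s_k$. The procedure stops once $G_k$ is small relative to $s_k$, and it reports a confidence interval (CI) whose width is essentially proportional to $s_k$. The CI is asymptotically valid if the sample size grows like $\ln^2k$ under a moment generating function (MGF) assumption, or slightly faster than $k^{2/r}$ under an $r$th moment assumption. Between iterations, the user may keep the sample, replace it, or do something in between.

A user wants a good solution as well as a correct interval, and under this rule the two goals differ. The rule can be met because $G_k$ is small or because $s_k$ is large. In a sample of size $n$, one observation of order $\sqrt n$ barely moves the mean, yet it can multiply the standard deviation by a large factor. The procedure then returns a poor solution, together with an interval wide enough to cover its gap. The existing analysis does not exclude this outcome, because it bounds $s_k$ only from below.

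We find the growth rates that exclude it. Large deviations of a sample mean are exponentially rare under an MGF assumption, so one might expect that $\ln^2k$ could be reduced to $\ln k$. For solution quality, we show that it cannot. Under any slower schedule with periodic resampling, every repeatedly offered candidate whose regret has an exponential or heavier tail is eventually accepted, however large its gap. Under finite moments, the required growth is faster than the slowest rates that Bayraksan and Morton allow.

We also determine how the reuse of observations matters. If discarded observations never return, only the total number drawn so far is relevant. If they may return, several outliers can meet in one sample. The two logarithms in $\ln^2k$ then separate: one counts iterations, and the other measures the size of the pool.

Morton (1998) studies stopping rules that use the population variance, and he shows by example that the sample size must grow with the iteration count. Our lower bounds also exploit repeated testing. Bayraksan and Pierre-Louis (2012) develop fixed-width rules, for which a large variance estimate delays stopping. Park et al. (2021) extend the coverage results of Bayraksan and Morton to antithetic and Latin hypercube sampling. Pasupathy and Song (2021) recommend geometric schedules on grounds of computational work, and Aolaritei et al. (2026) construct anytime-valid bounds along the trajectory of a stochastic optimization algorithm. To our knowledge, the growth that the relative-width rule needs to return a good solution has not been determined.

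The closest results in probability concern averages over *consecutive* observations. These begin with Erdős and Rényi (1970). See Chow (1973) and Lai (1974) for finite moments, and Gantert (1998) and Lanzinger and Stadtmüller (2000) for stretched exponential tails. Applied to squared costs, those results suggest the exponents in §4. Our upper bounds use truncation in the manner of Baum and Katz (1965) and Nagaev (1979). What we add is the treatment of arbitrarily overlapping samples, the sharp rate for pools, and lower bounds for the stopping rule itself, in which the sampled optimal solution reacts to the outliers.

Section 2 gives our assumptions, and §3 describes the procedure and the guarantee we study. Section 4 establishes the rates under an MGF (§4.1) and under finite moments (§4.2). Section 5 treats pools, §6 considers other estimators, and §7 concludes. The lemmas are proved in the appendix.

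## 2. Framework

Consider the stochastic program

$$z^*=\min_{x\in X}Ef(x,\xi).\tag{SP}$$

We assume that $X\subset\mathbb R^d$ is nonempty and compact, that $f(\cdot,\xi)$ is continuous, and that $E\sup_x|f(x,\xi)|<\infty$. Define the cost differences and the cost range by

$$g_{xy}(\xi)=f(x,\xi)-f(y,\xi),\qquad F(\xi)=\max_{x,y\in X}|g_{xy}(\xi)|.$$

We assume throughout that $EF^2<\infty$. Let $X^*$ be the optimal set, and let $\mu_x=Ef(x,\xi)-z^*$. Put

$$\sigma^2(x)=\min_{y\in X^*}\operatorname{var}g_{xy},\qquad \bar\sigma^2(x)=\max_{y\in X^*}\operatorname{var}g_{xy}.$$

These agree when the optimum is unique. We use the following conditions.

**B1.** The candidates $\{\hat x_k\}\subset X$ are independent of the observations used to assess them, and they have a limit point in $X^*$ with probability one (w.p.1).

**B2.** $Ee^{\gamma F}<\infty$ for some $\gamma>0$.

**B3.** $EF^r<\infty$ for a given real $r\ge2$.

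Condition B2 holds when $f(\cdot,\xi)$ has a Lipschitz constant with an MGF. Bayraksan and Morton use this Lipschitz condition for two-stage linear programs.

Given $n$ independent and identically distributed (i.i.d.) observations, let $x_n^*$ minimize the sample mean of $f(\cdot,\xi)$. The single replication procedure (SRP) uses

$$G_n(x)=\frac1n\sum_{i=1}^n g_{xx_n^*}(\xi^i),\qquad s_n^2(x)=\frac1{n-1}\sum_{i=1}^n\big[g_{xx_n^*}(\xi^i)-G_n(x)\big]^2.\tag{1}$$

The averaged two-replication procedure (A2RP) computes (1) on each half of the sample and averages the two gaps and the two variances (Bayraksan and Morton 2006). The results of §§4 and 5 hold for both.

For $x\in X$ and a relatively open set $U\supset X^*$, we call

$$W=\inf_{y\in U}g_{xy}(\xi)$$

a *regret* of $x$. It measures how much worse $x$ does in scenario $\xi$ than all solutions near the optimal set.

**Example 1.** Let $X=[0,1]$ and $f(x,\xi)=(M+2V)x$, where $M>0$ is a constant and $V=V(\xi)\ge0$. The unique optimum is $0$, and the worst feasible solution is $1$. With $U=[0,1/2)$, the solution $x=1$ has regret $M/2+V$. Its gap is at least $M$, whereas $\bar\sigma(1)$ does not depend on $M$.

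## 3. Sequential Sampling Procedure

The procedure has parameters $h>h'>0$ and $\epsilon>\epsilon'>0$, and its sample sizes are proportional to $(h-h')^{-2}$. To describe the reuse of observations independently of $h$, we arrange them in batches $1,2,\ldots$ of size $\lambda$. Here $\lambda$ is the smallest even integer that is at least $\max\{4,(h-h')^{-2}\}$. For A2RP, each batch is divided once into two halves.

A *sampling plan* is a deterministic sequence of nonempty finite sets $S_1,S_2,\ldots$ of batches such that $a_k=|S_k|$ is nondecreasing and tends to infinity. Iteration $k$ uses the $n_k=\lambda a_k$ observations in $S_k$. We write

$$N_k=|S_1\cup\cdots\cup S_k|$$

for the number of batches drawn so far.

**Sequential Sampling Procedure.**

1. Set $k=1$.
2. Compute $G_k$ and $s_k$ for the candidate $\hat x_k$ from the observations in $S_k$.
3. If $G_k\le h's_k+\epsilon'$, set $T=k$ and output $\hat x_T$ with the CI $[0,hs_T+\epsilon]$. Otherwise, increase $k$ by one and return to step 2.

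A plan has *no recycling* if a batch never returns after it leaves the sample. This covers pure augmentation, sliding windows, and partial replacement. It also covers *periodic resampling*, in which a new sample is drawn whenever a fixed integer $k_f$ divides $k$ and the sample is otherwise augmented. The sample-size requirements of Bayraksan and Morton are met by

$$a_k=\lceil c_p+2p\ln^2k\rceil\tag{2}$$

under their MGF assumption, and by

$$a_k=\lceil c_{p,q}+2pk^{2q/r}\rceil\tag{3}$$

under their $r$th moment assumption. Here $p>0$, $q>1$, $r$ is even, and $c_p,c_{p,q}\ge1$ are constants.

Write $\mu_k=\mu_{\hat x_k}$ and $\bar\sigma_k=\bar\sigma(\hat x_k)$. We call a plan *reliable* for a problem if, for all $h'>0$ and $\epsilon>\epsilon'>0$,

$$\lim_{h\downarrow h'}\ \inf_{\{\hat x_k\}}P\big(T<\infty,\ \mu_T\le h\bar\sigma_T+\epsilon\big)=1,\tag{4}$$

where the infimum is over sequences satisfying B1. The event in (4) is the coverage event of Bayraksan and Morton, with the true standard deviation in place of $s_T$.

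The infimum is what makes the growth rate matter. For one fixed sequence, the first $k$ with $\mu_k<\epsilon'$ bounds $T$ with probability tending to one, so only finitely many iterations are relevant. The bounds that Bayraksan and Morton use to sum over iterations are likewise uniform in the candidates.

We say that a plan *eventually accepts* $x$ if, for all parameter values, the procedure with $\hat x_k\equiv x$ stops w.p.1. In that case, consider a sequence that equals $x$ for a long finite run and is optimal afterward. It satisfies B1, and it leads to the output $x$ with probability arbitrarily close to one. The infimum in (4) is therefore zero whenever $\mu_x>h\bar\sigma(x)+\epsilon$. In particular, a plan that eventually accepts $x=1$ in Example 1 for every $M$ is not reliable for that family of problems.

## 4. Necessary and Sufficient Growth Rates

We first develop the tools common to both moment conditions. Call a sample *$\delta$-accurate* if its averages of $g_{xy}$ and $g_{xy}^2$ are within $\delta$ of their expectations for all $x,y\in X$.

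**Lemma 1.** *For each $\eta>0$ there are $\delta>0$ and $n_0$ such that every $\delta$-accurate sample of size $n\ge n_0$ satisfies, for all $x\in X$,*

$$|G_n(x)-\mu_x|\le\eta,\qquad \sigma(x)-\eta\le s_n(x)\le\bar\sigma(x)+\eta.\tag{5}$$

For $R\ge1$, define

$$\omega(R)=\begin{cases}\ln^2(eR)&\text{under B2},\\ R^{2/(r-2)}&\text{under B3 with }r>2,\\ 1&\text{under B3 with }r=2.\end{cases}$$

**Lemma 2.** *Assume B2 or B3. Let $R_k\ge N_k/a_k$, and let $K_k$ be at least the number of distinct sets among $S_1,\ldots,S_k$. Suppose that*

$$\omega(R_k)\max\Big\{1,\frac{\ln(K_k/a_k)}{\ln(eR_k)}\Big\}=O(a_k).\tag{6}$$

*In the case $r=2$, suppose also that $R_k$ is bounded. Then, for each $\delta>0$, the probability that the samples and half-samples of all iterations are $\delta$-accurate tends to one as $\lambda\to\infty$.*

**Proposition 1.** *Under the hypotheses of Lemma 2, the plan is reliable.*

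**Proof.** Choose $0<\eta<\min\{\epsilon',(\epsilon-\epsilon')/(1+h')\}$. By Lemmas 1 and 2, with probability tending to one, (5) holds at all iterations and for all $x$. For A2RP, the bounds pass from the two halves to their averages.

On this event, B1 and the continuity of $\mu_x$ provide a $k$ with $\mu_k\le\epsilon'-\eta$, and so $T<\infty$. Moreover,

$$\mu_T\le G_T+\eta\le h's_T+\epsilon'+\eta\le h'\bar\sigma_T+\epsilon'+(1+h')\eta\le h\bar\sigma_T+\epsilon.\tag{7}$$

The event does not depend on the candidates, which proves (4). $\square$

On the same event, the reported CI covers $\mu_T$ and has width at most $h(\bar\sigma_T+\eta)+\epsilon$.

The next lemma supplies the lower bounds. Given disjoint groups of batches, a *transversal* is a set consisting of one batch from each group.

**Lemma 3.** *Let $W$ be a regret of $x$. Suppose that for each $m$ there are $j_m$ disjoint groups of $L_m$ batches each, a finite set $\mathcal I_m$ of iterations, and a number $t_m>0$ such that, as $m\to\infty$:*

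*(a) the fraction of transversals contained in some $S_k$ with $k\in\mathcal I_m$ tends to one;*

*(b) $\min_{k\in\mathcal I_m}a_k/j_m\to\infty$;*

*(c) $u_m:=\max_{k\in\mathcal I_m}a_k/j_m=o(t_m^2)$ and $L_mP(W\ge t_m)\to\infty$.*

*Then the plan eventually accepts $x$.*

### 4.1. Finite Moment Generating Function

We say that $x$ has *at least exponential regret* if one of its regrets satisfies $P(W\ge t)\ge e^{-ct}$ for some $c>0$ and all large $t$. This occurs in two-stage linear programs with normal data. Let $\xi$ be standard normal and take $V=\xi^2/2$ in Example 1. Then

$$f(x,\xi)=Mx+\min_{y\ge0}\{\xi y_1-\xi y_2:\ y_1-y_2=\xi x\}.\tag{8}$$

This problem has fixed complete recourse and satisfies B2, and $x=1$ has at least exponential regret. It also satisfies the MGF assumption of Bayraksan and Morton, because its standardized cost difference is $(\xi^2-1)/\sqrt2$ for every $x>0$.

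**Theorem 1.** *Consider a plan with no recycling.*

*(i) If $\ln^2N_k=O(a_k)$, then the plan is reliable for every problem satisfying B2.*

*(ii) Otherwise, in every problem, the plan eventually accepts every solution that has at least exponential regret. In particular, it eventually accepts the worst solution of (8) for every $M$.*

**Proof.** (i) The sizes $a_k$ are nondecreasing, and discarded batches do not return. Hence each change of sample introduces a new batch. We may therefore take $K_k=N_k$ and $R_k=N_k/a_k$. Condition (6) becomes $\omega(R_k)=O(a_k)$, which holds by assumption, and Proposition 1 applies.

(ii) Along some subsequence, $a_k=o(\ln^2N_k)$. For each $m$, choose $k_m>m$ in this subsequence with $N_{k_m}\ge2N_m$. Let $j_m=1$ and $\mathcal I_m=\{m+1,\ldots,k_m\}$. Let the single group consist of the batches first used during $\mathcal I_m$.

Conditions (a) and (b) of Lemma 3 hold, and $L_m\ge N_{k_m}/2$. Thus $u_m=a_{k_m}=o(\ln^2L_m)$. Take $t_m=(\ln L_m)/(2c)$. Then $u_m=o(t_m^2)$, and $L_mP(W\ge t_m)\ge L_m^{1/2}$ for large $m$. This verifies (c). $\square$

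### 4.2. Weaker Moment Conditions

**Theorem 2.** *Let $r\ge2$, and consider a plan with no recycling.*

*(i) If $N_k=O(a_k^{r/2})$, then the plan is reliable for every problem satisfying B3.*

*(ii) Otherwise, there is a random variable $V\ge0$ with $EV^r<\infty$ such that the plan eventually accepts every solution having a regret with $P(W\ge t)\ge P(V\ge t)$ for all $t>0$. In particular, with this $V$, it eventually accepts the worst solution of Example 1 for every $M$.*

**Proof.** (i) Choose $K_k$ and $R_k$ as in Theorem 1. For $r>2$, the hypothesis is equivalent to $\omega(R_k)=O(a_k)$. For $r=2$, it says that $R_k$ is bounded. Proposition 1 applies in both cases.

(ii) Construct the groups as in Theorem 1, now along a subsequence on which $a_k=o(N_k^{2/r})$. This gives $u_m=o(L_m^{2/r})$. After passing to a further subsequence, we may assume that

$$1\le u_m\le4^{-m}L_m^{2/r}.$$

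Put $t_m=(2^mu_m)^{1/2}$. Because $L_m\ge4^m$, we have $\sum_m m/L_m<1$. Let $V$ place mass $m/L_m$ at $t_m$ for each $m$, and its remaining mass at zero. Then

$$EV^r=\sum_m\frac{m\,t_m^r}{L_m}\le\sum_m m2^{-mr/2}<\infty.$$

Also $u_m=o(t_m^2)$ and $L_mP(W\ge t_m)\ge m$. Lemma 3 completes the proof. $\square$

We can now read off the rates for periodic resampling.

**Corollary 1.** *Periodic resampling, with any finite $k_f$, is reliable*

*(i) for all problems satisfying B2 if and only if $\ln^2k=O(a_k)$;*

*(ii) for all problems satisfying B3 with a given $r>2$ if and only if $k^{2/(r-2)}=O(a_k)$;*

*(iii) for all problems with $EF^2<\infty$ if and only if $a_1+\cdots+a_k=O(a_k)$. This condition forces exponential growth.*

**Proof.** Let $A_k=a_1+\cdots+a_k$. Each batch is used at most $k_f$ times, so $A_k/k_f\le N_k\le A_k$. Also, $k\le A_k\le ka_k$. These inequalities and Theorems 1 and 2 give (i), sufficiency in (ii), and the equivalence in (iii).

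For necessity in (ii), suppose that $a_k\ge cA_k^{2/r}$. By concavity,

$$A_k^{1-2/r}-A_{k-1}^{1-2/r}\ge(1-2/r)\,a_kA_k^{-2/r}\ge(1-2/r)c.$$

Hence $A_k\ge c'k^{r/(r-2)}$, and so $a_k\ge c''k^{2/(r-2)}$.

In (iii), the bound $a_k\ge cA_k$ with $0<c<1$ gives $A_k\ge A_{k-1}/(1-c)$, which is exponential growth. $\square$

Thus schedule (2) is reliable under B2, and its order is the smallest possible. Schedule (3) is reliable for the class B3 exactly when $r>2$ and $q\ge r/(r-2)$. With four moments, for instance, it permits growth close to $k^{1/2}$, whereas linear growth is needed.

The failure of (3) does not require an unusual distribution. Take $r=2$ and $q=1.5$, the values tabulated by Bayraksan and Morton. Then $a_k$ is of order $k^{3/2}$ and $N_k$ is of order $k^{5/2}$. Use the groups from the proof of Theorem 1, with $t_m=k_m^{4/5}$. Lemma 3 shows that every solution with $P(W\ge t)\ge ct^{-3}$ for large $t$ is eventually accepted.

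Theorem 2 also provides a remedy. Suppose we draw a new sample only when $a_k$ has at least doubled since the last new sample, and augment otherwise. Then $N_k\le3a_k$, so the plan is reliable with two moments, however slowly $a_k$ grows.

## 5. Recycling Discarded Observations

Another way to refresh a sample is to draw it from a stored pool, as in subsampling methods for gap estimation (Lam and Qian 2018). The number of distinct samples can then far exceed the number of observations.

Suppose that the pool is $R$ times the sample size. Among $k$ random samples, we can expect one to contain about $\ln k/\ln R$ of the pool's most extreme observations. The required sample size is multiplied by this factor.

**Theorem 3.** *Consider either the class B2 or the class B3 with $r>2$. Let $b_k\ge a_k$ be nondecreasing integers, and put $R_k=b_k/a_k$. Assume that $a_{2k}=O(a_k)$, $b_{2k}=O(b_k)$, $R_k\to\infty$, and $R_k=o(k)$. Consider the condition*

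$$\omega(R_k)\,\frac{\ln k}{\ln R_k}=O(a_k).\tag{9}$$

*(i) If (9) holds, then every plan with $|S_k|=a_k$ and $S_k\subset\{1,\ldots,b_k\}$ is reliable for every problem in the class.*

*(ii) If (9) fails, draw the $S_k$ independently and uniformly from these subsets. For almost every resulting plan, the conclusion of Theorem 1(ii) or Theorem 2(ii), respectively, holds.*

**Proof.** (i) Take $K_k=k$. Because $R_k\le k$ for large $k$, condition (9) implies (6). Proposition 1 applies.

(ii) Work along a subsequence of $k$ on which

$$\frac{a\ln R}{\omega(R)\ln k}\to0,$$

where $a=a_k$ and $R=R_k$. Choose a constant $C\ge2$ such that $b_{2k}\le Cb_k/2$, and set

$$j=\max\Big\{1,\Big\lfloor\frac{\min\{a,\tfrac12\ln k\}}{\ln(CR)}\Big\rfloor\Big\}.$$

Then $j/a\to0$ and $(CR)^j\le\max\{CR,\sqrt k\}=o(k)$. Because $\max\{1,\lfloor v\rfloor\}\ge v/2$, we also have

$$\frac aj\le2\ln(CR)\max\Big\{1,\frac{2a}{\ln k}\Big\}=o(\omega(R)).\tag{10}$$

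Form $j$ disjoint groups of $L=\lfloor b_k/j\rfloor$ batches in $\{1,\ldots,b_k\}$, and let $\mathcal I=\{k,\ldots,2k-1\}$. For large $k$ and each $l\in\mathcal I$, a given transversal lies in $S_l$ with probability

$$\prod_{i=0}^{j-1}\frac{a_l-i}{b_l-i}\ge\Big(\frac{a/2}{b_{2k}}\Big)^j\ge(CR)^{-j}.$$

The expected fraction of transversals lying in no such $S_l$ is therefore at most $\exp(-k(CR)^{-j})$, which tends to zero. Pass to a subsequence on which these bounds are summable. Condition (a) of Lemma 3 then holds for almost every plan. Condition (b) holds because $j/a\to0$.

Finally, $u=\max_{l\in\mathcal I}a_l/j=O(a/j)$, and $L\ge Ra/(2j)\ge R$ for large $k$. In the first class, (10) gives $u=o(\ln^2L)$. In the second, it gives $(a/j)^{r/2}=o(Ra/j)$, and so $u=o(L^{2/r})$. The choices of $t_m$ and $V$ in the proofs of Theorems 1 and 2 now verify (c). $\square$

Under B2, condition (9) reads $\ln k\,\ln R_k=O(a_k)$. The choice $a_k=\lceil\ln(ek)\rceil$, $b_k=a_k^2$ violates (9) but satisfies $\ln^2N_k=O(a_k)$. The assumption of no recycling therefore cannot be dropped from Theorem 1(i).

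Pools can also help. With schedule (2) and $b_k=\lceil a_k^{3/2}\rceil$, condition (9) holds for $r=4$. Successive random samples then share a vanishing fraction of their observations in expectation. Even so, $\ln^2k$ growth suffices where periodic resampling needs linear growth.

## 6. Other Gap and Variance Estimators

The preceding lower bounds concern SRP and A2RP. The theory of Bayraksan and Morton also admits other estimators, so we ask how much a different choice can gain.

Let $G_k$ and $s_k\ge0$ be functions of the candidate and the $k$th sample. They may depend on $k$, $f$, $X$, and the parameters, but not on the distribution of $\xi$. Call them *consistent* if, whenever B2 holds and $\hat x_k\equiv x$, we have $G_k\to\mu_x$ in probability and $\liminf_k s_k\ge\sigma(x)$ w.p.1. These requirements correspond to assumptions A2 and A4 of Bayraksan and Morton.

The next proof uses two standard devices. Part (i) uses a change of measure, as in Glynn and Juneja (2015). Part (ii) uses medians of replications (Nemirovski and Yudin 1983, Hsu and Sabato 2016).

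**Theorem 4.** *(i) Suppose that resampling is periodic and $\liminf_k a_k/\ln k<\infty$. With any consistent estimators, the plan eventually accepts the worst solution of (8) for every $M$.*

*(ii) If $a_k/\ln k\to\infty$, then there are consistent estimators with which every plan of these sizes is reliable whenever $EF^2<\infty$.*

**Proof.** (i) Fix the parameters and $M$. Choose $C$ such that $n_k\le C\ln k$ for infinitely many $k$. Let $P$ denote the standard normal law, let $B_t=\{t<\xi^2\le2t\}$, and put

$$Q=(1-t^{-3/2})P+t^{-3/2}P(\cdot\mid B_t).$$

Condition B2 holds under $Q$. Also $E_Q\xi^2\le1+2t^{-1/2}$ and $E_Q\xi^4\ge t^{1/2}$. By convexity, the relative entropy of $Q$ with respect to $P$ satisfies

$$\mathrm{KL}(Q\|P)\le t^{-3/2}\ln(1/P(B_t))=O(t^{-1/2}).$$

Choose $t$ so large that $\mathrm{KL}(Q\|P)\le1/(4C)$ and, under $Q$, the gap of $x=1$ is less than $h'\sigma(1)$.

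Let $\mathcal E_l$ be the event that $x=1$ meets the stopping criterion at iteration $l$. By consistency, $Q(\mathcal E_l)\ge1/2$ for all $l\ge l_0$. The log-sum inequality gives

$$n_l\,\mathrm{KL}(Q\|P)\ge Q(\mathcal E_l)\ln(1/P(\mathcal E_l))-\ln2.$$

Hence $P(\mathcal E_l)\ge k^{-1/2}/4$ for $l_0\le l\le k$, whenever $n_k\le C\ln k$. The events $\mathcal E_l$ with $l$ divisible by $k_f$ are independent, and order $k$ of them lie in this range. Letting $k\to\infty$ along the subsequence gives $P(T<\infty)=1$.

(ii) Within the $k$th sample, form $\nu_k=2\lceil\ln k\rceil+1$ disjoint blocks of size $\lfloor n_k/\nu_k\rfloor$, and compute (1) on each. Let $s_k$ be the median of the block standard deviations. Let $G_k$ be the larger of the median block gap and the SRP gap of the whole sample; this preserves assumption A3 of Bayraksan and Morton. At the finitely many iterations where blocks would have fewer than two observations, use SRP.

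Fix $\eta>0$, and take $\delta$ and $n_0$ from Lemma 1. Let $\pi_k$ be the probability that a block is not $\delta$-accurate. The block size tends to infinity as $k\to\infty$, and also uniformly in $k$ as $\lambda\to\infty$. By the uniform law of large numbers, $\pi_k\to0$ in both senses.

If $4\pi_k\le e^{-2}$, the probability that at least half of the blocks are inaccurate is at most

$$(4\pi_k)^{\nu_k/2}\le(4\pi_k)^{1/2}k^{-2}.\tag{11}$$

Otherwise the two medians satisfy (5), provided the block size is at least $n_0$.

For fixed $\lambda$, the Borel–Cantelli lemma shows that the medians eventually satisfy (5) w.p.1. The SRP gap converges uniformly in probability, so the estimators are consistent and $G_k-\mu_k\to0$ in probability. Condition on the candidates and use a subsequence with $\mu_k\to0$. This gives $T<\infty$ w.p.1.

As $\lambda\to\infty$, the sum of (11) over $k$ tends to zero. With probability tending to one, therefore, $G_k\ge\mu_k-\eta$ and $s_k\le\bar\sigma_k+\eta$ for all $k$. Inequality (7) completes the proof. $\square$

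## 7. Conclusions

We have determined when relative-width sequential sampling with i.i.d. observations meets the solution-quality guarantee (4). The findings are as follows.

- With SRP or A2RP and periodic resampling, $\ln^2k$ is the optimal growth rate for the MGF class. The rate is $k^{2/(r-2)}$ with $r>2$ moments, and growth must be exponential with two moments.
- Without recycling, the exact conditions involve only the total number of batches drawn. They are $\ln^2N_k=O(a_k)$ and $N_k=O(a_k^{r/2})$.
- For random samples from the pools of Theorem 3, the MGF rate is $\ln k\,\ln R_k$.
- Under periodic resampling, no consistent estimators attain $O(\ln k)$ for the MGF class. Any rate with $a_k/\ln k\to\infty$ is attainable with two moments, using about $2\ln k$ optimizations per iteration.

These results do not contradict the coverage theorems of Bayraksan and Morton, because a valid interval can be wide. Our lower bounds require unbounded cost differences and long runs of poor candidates. They do not apply to the bounded test problems of that paper. One direction for further research is to find the corresponding limits when the observed data determine which observations are kept.

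## Appendix. Proofs of Lemmas

We use the following standard fact (van der Vaart 1998, Example 19.8). For each $\delta>0$, there are finitely many pairs of functions $\underline g\le\overline g$ with $E(\overline g-\underline g)\le\delta$ such that every $g_{xy}$ lies between the members of some pair. These *brackets* are infima and suprema over small neighborhoods in $X\times X$, so their endpoints are bounded in absolute value by $F$. The same holds for the functions $g_{xy}^2$, with bound $F^2$. If the sample averages of all endpoints are within $\delta$ of their means, the sample is $2\delta$-accurate.

**Proof of Lemma 1.** The estimator $G_n(x)$ is the maximum over $y$ of the sample average of $g_{xy}$, and $\mu_x=\max_yEg_{xy}$. Hence $|G_n(x)-\mu_x|\le\delta$. Taking $x=x_n^*$ gives $\mu_{x_n^*}\le\delta$. By compactness, the largest distance from $X^*$ of a point with gap at most $\delta$ tends to zero with $\delta$. Accuracy also gives

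$$\Big|\frac{n-1}{n}s_n^2(x)-\operatorname{var}g_{xy}\Big|\le\delta(1+2EF+\delta)\quad\text{at }y=x_n^*.$$

The function $(x,y)\mapsto\operatorname{var}g_{xy}$ is continuous by dominated convergence. It is therefore bounded and uniformly continuous on $X\times X$. Thus (5) holds for small $\delta$ and large $n$. $\square$

**Proof of Lemma 2.** The half-samples follow the same plan with batch size $\lambda/2$, so we need only consider whole samples and arbitrary integer batch sizes. By bracketing and taking positive and negative parts, it suffices to prove

$$\sup_k|\bar Z_k-EZ|\to0\quad\text{in probability as }\lambda\to\infty\tag{A.1}$$

for each fixed function $0\le Z\le F+F^2$. Here $\bar Z_k$ is its average over the $k$th sample. Constants below do not depend on $k$ or $\lambda$.

*Step 1: A consequence of (6).* We claim that

$$\frac{\omega(R_k)}{\ln(eR_k)}\,\ln(eK_ka_k)=O(a_k).\tag{A.2}$$

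Because $\ln(eK_ka_k)=\ln(K_k/a_k)+\ln(ea_k^2)$, it suffices by (6) to show that $\omega(R_k)/\ln(eR_k)=O(a_k/\ln(ea_k))$. We know that $\omega(R_k)=O(a_k)$. Under B2 the ratio is $O(\sqrt{a_k})$, and for $r=2$ it is at most one. For $r>2$, it is within a constant factor of $w/\ln(ew)$ at $w=\omega(R_k)$, and this function increases on $w\ge1$. The claim follows.

*Step 2: Truncation levels.* Define a nondecreasing function $\phi$ and a positive function $\theta$ as follows.

- Under B2, choose $\gamma>0$ with $E[(1+Z^2)e^{\gamma\sqrt Z}]<\infty$. Put $\phi(z)=e^{\gamma\sqrt z}$ and $\theta(\tau)=\gamma/\sqrt\tau$.
- For $r>2$, let $\kappa=\frac12\min\{r/2-1,1\}$. Put $\phi(z)=z^{r/2-1}$ and $\theta(\tau)=\kappa(\ln\tau)/\tau$.
- For $r=2$, put $\phi\equiv\sup_kR_k$ and $\theta(\tau)=\tau^{-2}$.

In each case $E[Z\phi(Z)]<\infty$, and

$$v(\tau):=\theta(\tau)\,E[Z^2e^{\theta(\tau)Z};Z\le\tau]\to0\quad\text{as }\tau\to\infty.$$

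Indeed, for $\tau\ge e$, the quantity $v(\tau)$ is bounded in the three cases by

$$\gamma\tau^{-1/2}E[Z^2e^{\gamma\sqrt Z}],\qquad \kappa\tau^{-\kappa}(\ln\tau)\,EZ^{1+2\kappa},\qquad e\tau^{-1}EZ,$$

respectively.

Fix $\delta\in(0,1)$. Choose $\tau_0\ge e$ so large that $v(\tau)\le\delta$ for $\tau\ge\tau_0$ and $E[Z\phi(Z);Z>\tau_0]\le\delta$. Under B2, require also that $\gamma\sqrt{\tau_0}\ge1$. Set $\tau_k=\tau_0\,\omega(R_k)$. Then $\phi(\tau_k)\ge R_k$, and $\theta(\tau_k)$ is at least a positive constant times $\ln(eR_k)/\omega(R_k)$. By (A.2), there is $c>0$ such that

$$a_k\theta(\tau_k)\ge c\ln(eK_ka_k)\quad\text{for all }k.\tag{A.3}$$

Divide the iterations into the finite ranges $\{k:2^m\le a_k<2^{m+1}\}$, $m\ge0$. For a nonempty range, let $a,R,K,\tau$ denote the values at its last iteration. Put $\theta=\theta(\tau)$ and $n=\lambda a$. The range uses at most $K$ distinct samples, each of size between $n/2$ and $n$. All of them lie in a set $\mathcal O$ of at most $Rn$ observations. Write $Z=Z'+Z''$, where $Z'=Z\mathbf 1\{Z\le\tau\}$.

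*Step 3: Small values.* The inequality $e^w\le1+w+w^2e^{|w|}/2$ gives

$$Ee^{\pm\theta(Z'-EZ')}\le e^{\theta v(\tau)/2}\le e^{\theta\delta/2}.$$

Apply Chernoff's bound to each distinct sample and use (A.3). The probability that some sample in the range has $|\bar Z_k'-EZ'|>\delta$ is at most

$$2Ke^{-\theta\delta n/4}\le2K(eKa)^{-c\delta\lambda/4}\le2(e2^m)^{-c\delta\lambda/4},$$

provided that $c\delta\lambda\ge4$. The sum of these bounds over $m$ tends to zero as $\lambda\to\infty$.

*Step 4: Large values.* We bound these over all of $\mathcal O$ at once. On $\{Z>\tau\}$ we have $R\le\phi(Z)$, so $EZ''\le R\,EZ''\le\delta$. The sum

$$Y=\sum_{i\in\mathcal O}Z_i''\,\mathbf 1\{Z_i\le n\}$$

has mean at most $\delta n$ and variance at most $nE[Z^2\phi(Z);Z\le n]$. It differs from $\sum_{\mathcal O}Z_i''$ with probability at most $nE[\phi(Z);Z>n]$. Chebyshev's inequality therefore yields

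$$P\Big(\sum_{i\in\mathcal O}Z_i''>2\delta n\Big)\le\delta^{-2}E\big[Z\phi(Z)\min\{Z/n,\,n/Z\}\big].$$

In range $m$ we have $\lambda2^m\le n<\lambda2^{m+1}$. Hence the sum over ranges of $\min\{Z/n,n/Z\}$ is at most $\min\{8,2Z/\lambda\}$. By dominated convergence, the sum of the displayed probabilities tends to zero.

Outside the exceptional events of Steps 3 and 4, every sample satisfies $|\bar Z_k'-EZ'|\le\delta$ and $0\le\bar Z_k''\le4\delta$. Thus $|\bar Z_k-EZ|\le5\delta$ for all $k$, which proves (A.1). $\square$

**Proof of Lemma 3.** Fix the parameters, and hence $\lambda$. We suppress the index $m$ and take limits as $m\to\infty$. Conditions (b) and (c) imply that $t\to\infty$, so $\pi=P(W\ge t)\to0$. Call an observation an *outlier* if its regret is at least $t$, and *ordinary* otherwise.

*Step 1: Selecting an iteration.* Independently in each group, mark one observation uniformly among its outliers. If a group has no outlier, mark uniformly among all its observations. By symmetry, the batches containing the marks form a uniformly distributed transversal.

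Let $k$ be the first iteration in $\mathcal I$ whose sample contains this transversal. By (a), it exists with probability tending to one; otherwise take $k=\min\mathcal I$. Let $n=n_k$, and let $J$ be the number of outliers in this sample.

A group has no outlier with probability at most $e^{-L\pi}\to0$. By Markov's inequality, at least half of the marks are outliers with probability tending to one. Thus $P(J\ge j/2)\to1$.

Given the positions of the marks, an unmarked observation is an outlier with probability at most $\pi$. This is immediate for an observation outside the groups. In a group of $\ell=\lambda L$ observations, the position of the mark is independent of the number $C$ of outliers. The conditional probability is therefore

$$\frac{E(C-1)^+}{\ell-1}\le\frac{EC}{\ell}=\pi.$$

Because $k$ is determined by the positions of the marks, $E[J/n]\le j/\min_{l\in\mathcal I}n_l+\pi\to0$. Together with (c), this shows that

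$$J/n\to0\quad\text{and}\quad Jt^2/n\to\infty\quad\text{in probability}.\tag{A.4}$$

*Step 2: The ordinary observations.* A *replication* will mean the whole sample for SRP, or either half for A2RP. Condition on the marks and on which observations are outliers. The ordinary observations are then i.i.d. with the law of $\xi$ given $W<t$. By (b) and (A.4), their number in each replication tends to infinity in probability.

Under this conditional law, each fixed bracket endpoint for the family $\{g_{yy'}\}$ has bounded variance, and its mean converges to its unconditional mean. Chebyshev's inequality and bracketing show that the averages of $g_{yy'}$ over the ordinary observations converge in probability to $Eg_{yy'}$, uniformly in $y$ and $y'$.

Fix $x^*\in X^*$. The gap has a positive minimum on the compact set $X\setminus U$. With probability tending to one, each replication therefore has the following two properties:

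- The sum of $g_{yx^*}$ over its ordinary observations is positive for every $y\notin U$.
- The average of $g_{xy}$ over its ordinary observations is at most $EF+1$ for every $y$.

We work on this event.

*Step 3: The stopping criterion.* Consider a replication with $n'$ observations, $J'$ outliers, sampled optimum $y$, and gap estimate $G'$. Put

$$D_i=g_{xy}(\xi^i),\qquad H'=\frac1{n'}\sum_iD_i^2.$$

We claim that the sum of $D_i$ over its outliers is at least $J't$. If $y\in U$, each such term is at least $t$. If $y\notin U$, the optimality of $y$ and the first property in Step 2 imply that $g_{yx^*}$ has a negative sum over the outliers. The claim then follows from $D_i=g_{xx^*}(\xi^i)-g_{yx^*}(\xi^i)$, because $x^*\in U$.

By the Cauchy–Schwarz inequality, the same sum is at most $(J'n'H')^{1/2}$. Consequently,

$$H'\ge\frac{J't^2}{n'},\qquad 0\le G'\le\Big(\frac{J'H'}{n'}\Big)^{1/2}+EF+1.$$

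Let $H$ be the average of $H'$ over the replications. Then $H\ge Jt^2/n$, and each replication satisfies $G'\le2(JH/n)^{1/2}+EF+1$. By (A.4), $\max G'/\sqrt H\to0$ in probability. On the other hand,

$$G_k\le\max G',\qquad s_k^2\ge H-(\max G')^2.$$

It follows that $P(G_k\le h's_k)\to1$. On this event the procedure has stopped by iteration $k$, and so $P(T<\infty)=1$. $\square$
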